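# Irreducible Bias from Long Dependence Ranges in Partially Linear Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou [Zho26] corrects the order-$T^{-1}$ bias of a partially linear panel estimator with a generated unit coordinate, using a fixed and known dependence range $L$. We determine how large $L$ can be when $N/T$ has a positive limit. We assume independent exogenous covariates, smooth nuisance functions, and a common error law with bounded spectral density and fourth-order moment bounds. The two regression errors may be correlated at nonzero lags. A block-mean correction gives centered inference with the oracle variance, for every coordinate design, whenever $(T-L)/\sqrt T\to\infty$. This condition is necessary when the coordinates have a density with finite Fisher information and enter additively and linearly, with at least one nonzero slope. For such densities and an unrestricted range, we compute the exact local minimax risk over a spectral ball around white noise. Its bias term involves the Hörmander–Bernhardsson constant and a geometric factor that vanishes unless the coordinate enters in that way. For Zhou's quasi-uniform design, no range bound is needed.

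## 1 Introduction

Serial covariances of order $T^{-1}$ can move a panel slope by as much as its standard error when $N$ and $T$ are proportional. Zhou [Zho26] studies a partially linear model whose nuisance functions depend on a unit coordinate estimated from the unit's own history. The resulting bias is corrected with lag sums up to a fixed, known range $L$, for deterministic quasi-uniform coordinates. That paper leaves unknown ranges and random coordinates open. We show that either extension is possible, and we locate the point at which their combination fails for every estimator.

An example identifies the obstruction. Let $D_{it}=\alpha_i+v_{it}$, $Y_{it}-\theta D_{it}=\alpha_i+\varepsilon_{it}$, and $Z_{it}=\alpha_i+\zeta_{it}$. Add one unit-level shock of variance $c/T$ to all three right-hand sides. The shock can be read as part of $\alpha_i$ or as part of the errors. Under the second reading, the slope must move by about $c/(T\,\mathbb E v_{it}^2)$ to preserve $\mathbb E[v_{it}\varepsilon_{it}]=0$.

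A short-memory bound does not exclude the second reading, because covariances $c/T$ at $2T-1$ lags add only $O(c)$ to the spectral density. A range bound excludes it through pairs of dates more than $L$ apart. The panel has about $N(T-L)^2$ such pairs. They reveal a covariance of order $T^{-1}$ only when $T-L$ is much larger than $\sqrt T$.

This calculation gives the correct threshold. Under Assumption 2.1 below, a feasible correction attains the oracle variance for every coordinate design if $(T-L)/\sqrt T\to\infty$. The condition is necessary when the coordinate density has finite Fisher information and the coordinate enters additively and linearly with a nonzero slope.

For such densities and an unrestricted range, the local minimax risk is

$$\sigma_0^2+\kappa\Big(\frac{c_*\,r\,g}{V_0}\Big)^2,\qquad c_*=0.9243\ldots$$

Here $\sigma_0^2$ is the oracle variance, $\kappa=\lim N/T$, and $V_0$ is the variance of $v_{it}$. The radius $r<\min\{V_0,\sigma_0^2V_0\}$ bounds the distance of the error spectrum from white noise. The factor $g$ is explicit, and it is zero if either nuisance function has a nonconstant coordinate derivative.

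The lower bound needs both a smooth design and lagged correlation between $v$ and $\varepsilon$. Section 6 of [Zho26] permits the latter, but its design has sharp endpoints. We prove that those endpoints reveal the bias at any range. The range restriction can therefore be dropped under that design, although it cannot be dropped under, for example, a known $\mathrm{Beta}(3,3)$ design.

The bias in question is of the type found by Nickell [Nic81]. Analytical and jackknife corrections accommodate unknown dependence that decays with the lag [Oku10, HK11, DJ15]. Recent work treats estimated effects inside orthogonal moments [Hua26, FK26]. We impose no rate of decay. For a single series, Pötscher [Pöt02] shows that estimating the spectrum at a point is ill-posed without quantitative restrictions. Replication across units changes that conclusion for all ranges below our threshold.

Several ingredients have earlier sources. The preliminary estimator is a series estimator [DN94] applied within units, and the comparison of long and short differences follows [GH86]. The duality between worst-case bias and indistinguishable perturbations comes from optimal recovery and local misspecification [Don94, AK21]. Nonlinearity and restricted support are known sources of identification under measurement error [SH13, SVB10], with the linear Gaussian model as the classical exception [Rei50]. Our contributions are the range threshold, the exact risk, and the characterization of the nuisance functions at which the bias cannot be removed.

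Section 2 states the model and the risk. Section 3 gives the feasible correction. Section 4 gives the lower bound and exact risk. Section 5 treats quasi-uniform coordinates, and Section 6 concludes. Proofs are in the appendices.

## 2 Model and Dependence Classes

### 2.1 Primitive conditions

For $i\le N$ and $t\le T$, we observe $(Y_{it},D_{it},X_{it},Z_{it})$ from the model of [Zho26]:

$$Z_{it}=\alpha_i+\zeta_{it},\qquad D_{it}=m(X_{it},\alpha_i)+v_{it},\qquad Y_{it}=\theta D_{it}+h(X_{it},\alpha_i)+\varepsilon_{it}.$$

Write $e_{it}=(v_{it},\varepsilon_{it},\zeta_{it})^\top$, $\Gamma(j)=\mathbb E[e_{i,t+j}e_{it}^\top]$, and $S(\omega)=\sum_j\Gamma(j)\mathrm e^{-\mathrm ij\omega}$. Define

$$V=\mathbb E v_{it}^2,\qquad \sigma_T^2=\frac{1}{TV^2}\operatorname{Var}\Big(\sum_{t=1}^Tv_{it}\varepsilon_{it}\Big),\qquad \Omega_T=\sum_{0<|j|<T}\Big(1-\frac{|j|}{T}\Big)\Gamma(j).$$

A bar denotes a unit's time average. Integrals over $\omega$ use the measure $d\omega/(2\pi)$ on $[-\pi,\pi]$. Matrix norms are operator norms unless marked Frobenius ($F$) or nuclear ($*$).

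**Assumption 2.1** (Sampling, moments, and range). *The constants $C_0$, $d\ge0$, $\tau_m$, and $\tau_h$ are fixed, and $N/T\to\kappa\in(0,\infty)$.*

(i) Sampling. *The $X_{it}$ are independent and uniform on $[0,1]^d$. The error histories are centered, strictly stationary, and independent and identically distributed across units. The coordinates lie in $[0,1]$. Covariates, errors, and coordinates are mutually independent.*

(ii) Moments. *$\mathbb E[v_{it}\varepsilon_{it}]=0$, $\min\{V,\sigma_T^2\}\ge1/C_0$, $\sup_\omega\|S(\omega)\|\le C_0$, and $\mathbb E(T^{-1/2}\sum_tv_{it}\varepsilon_{it})^4\le C_0$. For every $T\times T$ matrix $Q$ and all components $k,l$,*

$$\operatorname{Var}\Big(\sum_{t,s}Q_{ts}e_{it,k}e_{is,l}\Big)\le C_0\|Q\|_F^2.\tag{2.1}$$

(iii) Smoothness. *$\|m\|_{C^{\tau_m}}\le C_0$ and $\|h\|_{C^{\tau_h}}\le C_0$, where $\tau_m,\tau_h\ge2$ and $\tau_m+\tau_h>d$.*

(iv) Range. *Each error history is $L$-dependent, where $L=L_T$ may grow. The value $L=\infty$ allows any finite range.*

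Laws may vary with $T$, so all limits below are uniform over these conditions. The upper bounds in (ii) hold for Gaussian errors with bounded spectral density. They also hold for bounded errors of fixed range, whose fourth cumulants vanish unless all four dates are close. Assumption 2.1 therefore covers Assumption 5.1 of [Zho26] whenever its sieve window is nonempty. Condition (ii) implies

$$\mathbb E\Big\|\sum_ta_te_{it}\Big\|^4\le C\Big(\sum_ta_t^2\Big)^2.\tag{2.2}$$

### 2.2 Local minimax risk

**Assumption 2.2** (Center of the neighborhood). *The coordinates are independent with a known density $f$. It is positive on $(0,1)$, vanishes outside $[0,1]$, and has finite Fisher information, meaning $\sqrt f\in H^1(\mathbb R)$. Fix $\theta_0$, infinitely differentiable $m_0,h_0$, positive $V_0,\sigma_0^2$, and $0<r<\min\{V_0,\sigma_0^2V_0\}$. The constant $C_0$ is sufficiently large given these objects.*

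Let $\mathcal P_T(\eta)$ contain the laws satisfying both assumptions for which

$$\sup_\omega\|S(\omega)-\Gamma(0)\|\le r\tag{2.3}$$

and each of $|\theta-\theta_0|$, $|V-V_0|$, $|\sigma_T^2-\sigma_0^2|$, $\|m-m_0\|_{C^{\tau_m}}$, and $\|h-h_0\|_{C^{\tau_h}}$ is at most $\eta$. The local minimax risk is

$$\mathcal R=\lim_{\eta\downarrow0}\ \lim_{\ell\uparrow\infty}\ \liminf_{T\to\infty}\ \inf_{\check\theta}\ \sup_{\mathcal P_T(\eta)}\mathbb E\min\{NT(\check\theta-\theta)^2,\ell\}.$$

The infimum is over all estimators. Every statement about $\mathcal R$ also holds with $\limsup$ in place of $\liminf$.

## 3 Feasible Bias Correction below the Range Threshold

### 3.1 Within-unit estimation

Partition $[0,1]^d$ into cubes of side $\lambda$, with $\lambda^{-d}=o(T)$ and $T\lambda^{\tau_m+\tau_h}\to0$. Let $P_i$ project onto the piecewise polynomials of degree less than $\max\{\tau_m,\tau_h\}$, evaluated at $X_{i1},\dots,X_{iT}$. For $d=0$, project onto constants. The rank of $P_i$ is at most some $K=o(T)$. With $M_i=I-P_i$, set

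$$\hat\theta=\frac{\sum_iD_i^\top M_iY_i}{\sum_iD_i^\top M_iD_i},\qquad \hat V=\frac{\sum_iD_i^\top M_iD_i}{NT},\qquad \hat\sigma^2=\frac{\sum_i\{D_i^\top M_i(Y_i-\hat\theta D_i)\}^2}{NT\hat V^2}.$$

**Proposition 3.1** (Within-unit expansion). *Under Assumption 2.1 with any $L$, $\hat V-V$ and $\hat\sigma^2-\sigma_T^2$ are $o_p(1)$, and*

$$\hat\theta-\theta=\frac{1}{NTV}\sum_{i,t}v_{it}\varepsilon_{it}-\frac{\Omega_{T,12}}{TV}+o_p(T^{-1}).$$

*The first term on the right, multiplied by $\sqrt{NT}/\sigma_T$, converges to $\mathcal N(0,1)$.*

If $\varepsilon$ is independent of the whole $v$ process, then $\Omega_{T,12}=0$ and no correction is needed. In general, the task is to estimate this one number.

### 3.2 Block contrasts

Let $W_{it}=(D_{it},Y_{it}-\hat\theta D_{it},Z_{it})^\top$, and let $C_i$ be its within-unit sample covariance, with divisor $T-1$. Divide the first $nb$ dates into $n=\lfloor T/b\rfloor$ consecutive blocks of length $b$, with means $\bar W_i^{(0)},\dots,\bar W_i^{(n-1)}$. For $j\ge1$, put

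$$G_i(j)=\frac T2(\bar W_i^{(j)}-\bar W_i^{(0)})(\bar W_i^{(j)}-\bar W_i^{(0)})^\top-\frac Tb\,C_i.$$

Set $w_0=1/n$ and $w_j=2(n-j)/n^2$. For real weights $\pi_0,\dots,\pi_{n-1}$ summing to one, define

$$\hat\Omega(\pi)=\frac1N\sum_i\sum_{j=1}^{n-1}(\pi_j-w_j)G_i(j),\qquad H_T(\pi)=T\int\Pi(b\omega)F_b(\omega)\{S(\omega)-\Gamma(0)\}.$$

Here $\Pi(\omega)=\sum_j\pi_j\cos j\omega$ and $F_b(\omega)=|b^{-1}\sum_{t=1}^b\mathrm e^{\mathrm it\omega}|^2$.

**Proposition 3.2** (Limit of the block statistic). *Suppose Assumption 2.1 holds, $b/\sqrt T\to\infty$, and $nb/T\to1$. If $\sum_j|\pi_j|$ and $H_T(\pi)$ are bounded, then $\hat\Omega(\pi)=\Omega_T-H_T(\pi)+o_p(1)$.*

Placing all weight on the two extreme blocks makes $H_T$ vanish when those blocks are independent.

**Theorem 3.3** (Centered inference below the threshold). *Suppose Assumption 2.1 holds with $(T-L)/\sqrt T\to\infty$. Take $b=\lfloor\min\{(T-L)/3,T^{2/3}\}\rfloor$, $\pi_{n-1}=1$, and all other weights zero. For every coordinate design,*

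$$\tilde\theta=\hat\theta+\frac{\hat\Omega(\pi)_{12}}{T\hat V}\qquad\text{satisfies}\qquad\frac{\sqrt{NT}(\tilde\theta-\theta)}{\hat\sigma}\rightsquigarrow\mathcal N(0,1).$$

The single choice $b=\lfloor T^{2/3}\rfloor$ covers every range up to $T-3T^{2/3}$, so the range need not be known. For a fixed error law, the limiting variance is the one obtained in [Zho26].

## 4 Irreducible Bias

### 4.1 Two extremal constants

The first constant concerns the time dimension. Let

$$\nu_n=\min\Big\{\int|\Pi|:\ \Pi\text{ a real cosine polynomial of degree}<n,\ \Pi(0)=1\Big\},\qquad c_*=\inf_nn\nu_n.$$

Since $\Pi(0)\le(2n-1)\int|\Pi|$ and $\nu_1=1$, we have $1/2\le c_*\le1$. Appendix B.1 shows that $n\nu_n\to c_*$.

The limit is known in approximation theory. The best constant in $\|\Pi\|_\infty\le C_n\int|\Pi|$ for degree $n$ satisfies $C_n/n\to2\mathscr C$ [GT17]. Here $\mathscr C$ is the best constant in $|\psi(0)|\le\mathscr C\|\psi\|_{L^1(\mathbb R)}$ for entire $\psi$ of exponential type at most $\pi$. Hörmander and Bernhardsson [HB93] computed $\mathscr C=0.5409288\ldots$; see also [BCOS24]. Thus $c_*=1/(2\mathscr C)=0.9243\ldots$. We use these citations only for the numerical value.

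The second constant concerns the cross section. Call $(m_0,h_0)$ *additively affine* if $\partial_am_0\equiv\beta_m$ and $\partial_ah_0\equiv\beta_h$ are constant in $(x,a)$. In that case, put $u=(\beta_m,\beta_h,1)^\top$ and

$$g=\max\{\Delta_{12}:\ \Delta=uy^\top+yu^\top,\ y\in\mathbb R^3,\ \|\Delta\|\le1\}.$$

Otherwise put $g=0$. In the additively affine case, let $p=|\beta_m\beta_h|/\|u\|^2$ and $q=\{(\beta_m^2+\beta_h^2)/(4\|u\|^2)-p^2\}^{1/2}$. Then

$$g=p+q^2/p\quad\text{if }q<p,\qquad g=2q\quad\text{otherwise}.\tag{4.1}$$

Hence $g>0$ exactly when the center is additively affine and $(\beta_m,\beta_h)\ne(0,0)$. The opening example of [Zho26] has $m_0=0$ and $h_0(a)=a$, which gives $g=1/\sqrt2$.

### 4.2 The threshold and the exact risk

**Theorem 4.1** (Local minimax risk). *Under Assumptions 2.1 and 2.2, every range sequence satisfies*

$$\sigma_0^2\le\mathcal R\le\sigma_0^2+\kappa(c_*rg/V_0)^2.\tag{4.2}$$

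(i) *If $(T-L)/\sqrt T\to\infty$, then $\mathcal R=\sigma_0^2$.*

(ii) *If $x=\limsup(T-L)_+/\sqrt T$ is finite, then $\mathcal R\ge\sigma_0^2+c_1g^2/(1+x^2)$, where $c_1>0$ depends only on $(\kappa,r,V_0,\sigma_0)$.*

(iii) *If $L/T\to\infty$, including $L=\infty$, then $\mathcal R=\sigma_0^2+\kappa(c_*rg/V_0)^2$.*

When $g>0$, the oracle risk is therefore attainable along the full sequence if and only if $(T-L)/\sqrt T\to\infty$. Between the threshold and $L/T\to\infty$, we obtain bounds but not the exact constant. The estimator used for the upper bound in (4.2) depends on the center of the neighborhood, as the definition of $\mathcal R$ allows.

When $(T-L)_+=o(\sqrt T)$, accepting a larger variance does not restore centering.

**Corollary 4.2** (No centered limit). *Suppose Assumptions 2.1 and 2.2 hold, $g>0$, and $(T-L)_+=o(\sqrt T)$. For every $\eta>0$, there are two sequences in $\mathcal P_T(\eta)$ whose total variation distance tends to zero and whose slopes are $\theta_0\pm\{c_2+o(1)\}/T$, with $c_2>0$. No estimator has a centered Gaussian limit at rate $\sqrt{NT}$ along both. The errors can be taken Gaussian. If $L/T\to\infty$, they can instead be taken uniformly bounded.*

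### 4.3 Why the bias factors

Within-unit contrasts determine the autocovariances only up to a symmetric matrix $\Delta/T$ common to all observed lags. Condition (2.3) limits this matrix to $\|\Delta\|\le c_*r$, asymptotically.

The unit means lie within order $T^{-1/2}$ of a curve indexed by the coordinate. Their scatter reveals $\Delta$ on the plane normal to the curve at each point. A bending curve has enough normal planes to reveal all of $\Delta$. A line with direction $u$ has only one, and it leaves the matrices $uy^\top+yu^\top$ undetected.

## 5 Quasi-Uniform Coordinates

A smooth coordinate density hides noise along the curve. At a sharp endpoint, that noise carries some unit means beyond the support, where it becomes visible.

**Theorem 5.1** (No range bound at a sharp endpoint). *Suppose Assumption 2.1 holds with $L=\infty$. Let the coordinates be deterministic and lie in $[a_T,1-a_T]$, where $a_T\to0$ is known. Suppose their empirical distribution function is uniformly within $C_0/N$ of the uniform one on that interval. The statistic $\check\Omega$ in (D.1) satisfies $\check\Omega-\Omega_{T,12}=o_p(1)$, and*

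$$\sqrt{NT}\,\{\hat\theta+\check\Omega/(T\hat V)-\theta\}/\hat\sigma\rightsquigarrow\mathcal N(0,1).$$

This includes the coordinate design of [Zho26]. The statistic uses neither $L$ nor any knowledge of $m$ and $h$.

## 6 Conclusion

Under Assumption 2.1, the fixed range in [Zho26] can be replaced by any range that falls short of $T$ by much more than $\sqrt T$. Beyond that point, oracle inference requires further information, such as a sharp endpoint of the design or a nonconstant coordinate derivative. With a smooth design, an additively affine model, and an unrestricted range, the worst-case bias over the ball (2.3) is $c_*rg/(TV_0)$ at best. The exact risk in the intermediate range regime remains open.

**Appendix roadmap.** Appendix A proves the results of Section 3. Appendix B proves the upper bound in Theorem 4.1. Appendix C proves its lower bounds and Corollary 4.2. Appendix D proves Theorem 5.1.

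## A Within-Unit Expansion and Block Correction

### A.1 Proof of Proposition 3.1

Condition on the coordinates and drop the index $i$. Write $m,h,v,\varepsilon$ for the unit's $T$-vectors. Taylor approximation on each cube gives $\|Mm\|^2\le CT\lambda^{2\tau_m}$ and $\|Mh\|^2\le CT\lambda^{2\tau_h}$. Both vectors vanish if $d=0$. Put

$$\varrho=D^\top M(Y-\theta D)-v^\top\varepsilon=-v^\top P\varepsilon+v^\top Mh+m^\top M\varepsilon+m^\top Mh.$$

The last term is $o(1)$. The two middle terms have mean zero and second moment $o(T)$, by the spectral bound.

Given $X$, the term $v^\top P\varepsilon$ has variance at most $C_0K$ and mean $\operatorname{tr}(PB)$, where $B$ is the symmetric part of $\mathbb E[v\varepsilon^\top]$. This matrix has zero diagonal, $\|B\|\le C_0$, and $\mathbf 1^\top B\mathbf 1=T\Omega_{T,12}$. The covariates are exchangeable and $P\mathbf 1=\mathbf 1$. Hence $\mathbb EP_{12}=(1-\mathbb EP_{11})/(T-1)$ with $\mathbb EP_{11}\le K/T$, so $\mathbb E\operatorname{tr}(PB)=\Omega_{T,12}+o(1)$.

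In $\mathbb E\{\operatorname{tr}(PB)\}^2$, group the index quadruples by whether they contain two, three, or four distinct dates. Within each group, $\mathbb E[P_{ts}P_{t's'}]$ is constant and bounded in absolute value by $\mathbb EP_{12}^2\le K/\{T(T-1)\}$. The three sums of $B_{ts}B_{t's'}$ are $2\|B\|_F^2$, $4(\|B\mathbf 1\|^2-\|B\|_F^2)$, and the remainder of $(\mathbf 1^\top B\mathbf 1)^2$. Each is $O(T^2)$, so the second moment is $O(K)$.

Thus $\mathbb E\varrho_i=-\Omega_{T,12}+o(1)$ and $\mathbb E\varrho_i^2=o(T)$, uniformly in $i$. Independence and $N\asymp T$ give $N^{-1}\sum_i\varrho_i=-\Omega_{T,12}+o_p(1)$.

Next, $v^\top v/T$ has variance $O(T^{-1})$, and $v^\top Pv$ has conditional mean and variance at most $C_0K$. Together with the bound on $Mm$, this gives $\mathbb E(T^{-1}D^\top MD-V)^2=o(1)$. The expansion and the claim for $\hat V$ follow. The fourth-moment condition gives Lyapunov's central limit theorem.

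Finally, the unit scores in $\hat\sigma^2$ equal $v_i^\top\varepsilon_i+\varrho_i-(\hat\theta-\theta)D_i^\top M_iD_i$. The last two terms have average square $o_p(T)$. Chebyshev's inequality applied to $(NT)^{-1}\sum_i(v_i^\top\varepsilon_i)^2$ proves variance consistency. $\square$

### A.2 Proofs of Proposition 3.2 and Theorem 3.3

First use $\theta$ in place of $\hat\theta$, and condition on the coordinates. Then $W_{it}$ is a unit constant plus $x_{it}+e_{it}$. The vectors $x_{it}$ are bounded, centered, independent and identically distributed over $t$, and independent of the errors.

Each entry of $G_i(j)$ is a bilinear form whose $T\times T$ matrix has zero row and column sums, zero trace, and Frobenius norm at most $2T/b$. The unit constant therefore drops out. The mean involves neither $x_{it}$ nor $\Gamma(0)$. By (2.1) and independence of $x$ and $e$, the variance is $O(T^2/b^2)=o(N)$.

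Let $R(j)=\int\cos(jb\omega)F_b(\omega)\{S(\omega)-\Gamma(0)\}$. This is the symmetrized covariance of error block means $j$ blocks apart, with the lag-zero contribution removed. The sample covariance of the errors has mean $\Gamma(0)-\Omega_T/(T-1)$. Therefore

$$\mathbb EG_i(j)=T\{R(0)-R(j)\}+O(1/b).$$

Both weight vectors sum to one, so

$$\mathbb E\hat\Omega(\pi)=T\sum_jw_jR(j)-T\sum_j\pi_jR(j)+o(1)=\frac{T}{nb}\,\Omega_{nb}-H_T(\pi)+o(1).$$

We have $\Omega_T+\Gamma(0)=\operatorname{Var}(T^{-1/2}\sum_te_{it})$. The normalized summation vectors for $T$ and $nb$ dates differ by $o(1)$ in Euclidean norm. The spectral bound gives $\Omega_{nb}=\Omega_T+o(1)$.

Substituting $\hat\theta$ multiplies the statistic on the left by a matrix $I+o_p(1)$ and on the right by its transpose. This proves Proposition 3.2.

Under the choices in Theorem 3.3, the closest dates in the extreme blocks are $nb-2b+1>T-3b+1>L$ apart. Hence $H_T(\pi)=TR(n-1)=0$, and the two propositions prove the theorem. $\square$

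## B The Upper Bound in Theorem 4.1

### B.1 Time weights

Fix $n$, take $b=\lfloor T/n\rfloor$, and let $\Pi$ attain $\nu_n$. The function $|\Pi(b\omega)|$ has only frequencies divisible by $b$. The polynomial $F_b$ has degree less than $b$ and integral $1/b$. Hence

$$\int|\Pi(b\omega)|F_b(\omega)=\nu_n/b,\qquad\|H_T(\pi)\|\le rn\nu_n+o(1).\tag{B.1}$$

The first identity also gives $\nu_{nb}\le\nu_n/b$. Since $\nu_n$ is nonincreasing, $n\nu_n$ converges to its infimum.

### B.2 Directions revealed by the cross section

If a coordinate derivative of $m_0$ or $h_0$ depends on $x$ at some $a_0$, let $\chi(x)$ be that derivative at $a_0$, minus its mean. Otherwise set $\chi=0$. Define

$$U_{it}=\big(D_{it},\ Y_{it}-\theta D_{it},\ \chi(X_{it})D_{it},\ \chi(X_{it})(Y_{it}-\theta D_{it})\big)^\top,\qquad\mu(a)=\mathbb E[U_{it}\mid\alpha_i=a].$$

Let $A(a)$ be the $4\times3$ matrix with rows $(1,0,-\mu_1')$, $(0,1,-\mu_2')$, $(0,0,-\mu_3')$, and $(0,0,-\mu_4')$. Write $\mu_0,A_0$ for their values at the center. Extend $\mu$ and $\mu_0$ to $\mathbb R$ with bounded $C^2$ norms. Let $\mathcal K$ contain the symmetric $\Delta$ such that $A_0(a)\Delta A_0(a)^\top=0$ on $[0,1]$.

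If $\chi\ne0$, then $A_0(a_0)$ has rank three and $\mathcal K=\{0\}$. Otherwise the row space of $A_0(a)$ is the plane orthogonal to $(\partial_am_0,\partial_ah_0,1)$. If this vector varies with $a$, continuity gives infinitely many planes. A nonzero quadratic form on $\mathbb R^3$ vanishes on at most two planes, so again $\mathcal K=\{0\}$. In the additively affine case, $\mathcal K=\{uy^\top+yu^\top:y\in\mathbb R^3\}$.

Let $J$ be the symmetric matrix with $J_{12}=J_{21}=1/2$ and other entries zero. In every case,

$$g=\max\{\langle J,\Delta\rangle:\Delta\in\mathcal K,\ \|\Delta\|\le1\}.$$

Since $f>0$ on $(0,1)$, the matrices $\int A_0^\top\Lambda A_0f\,da$, with $\Lambda$ continuous and symmetric, form the orthogonal complement of $\mathcal K$. Duality of the operator and nuclear norms yields a $\Lambda$ such that

$$J_1=\int A_0^\top\Lambda A_0f\,da\qquad\text{satisfies}\qquad\|J-J_1\|_*=g.\tag{B.2}$$

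Extend $\Lambda$ continuously by constants outside $[0,1]$.

To verify (4.1), put $\bar u=u/\|u\|$. Write $\Delta=s_1\bar u\bar u^\top+s_2(\bar uy^\top+y\bar u^\top)$, with $y$ a unit vector orthogonal to $u$. Then $\|\Delta\|\le1$ exactly when $|s_1|\le1-s_2^2$. Also $|\bar u^\top J\bar u|=p$, and the part of $J\bar u$ orthogonal to $u$ has length $q$. Thus $g=\max_{0\le s_2\le1}\{p(1-s_2^2)+2qs_2\}$, which is (4.1).

### B.3 The estimator

Partition $\mathbb R$ into bins of width $T^{-3/4}$. Let $\hat\rho_i$ be $\bar U_i$ minus its average over units whose $\bar Z$ lies in the same bin as $\bar Z_i$. Let $C_i^U$ be the within-unit sample covariance of $U_{it}-\mu_0'(\bar Z_i)Z_{it}$. Compute both with $\hat\theta$ in place of $\theta$, and set

$$\hat\Psi=\frac1N\sum_i\big\langle\Lambda(\bar Z_i),\ T\hat\rho_i\hat\rho_i^\top-C_i^U\big\rangle.$$

**Lemma B.1** (Cross-sectional covariance). *Along any sequence in $\mathcal P_T(\eta)$ with $\eta\le1$, $|\hat\Psi-\langle J_1,\Omega_T\rangle|\le C\eta+o_p(1)$.*

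*Proof.* Substituting $\hat\theta$ multiplies $U_{it}$ and $\hat\rho_i$ by a common matrix $I+o_p(1)$. The average second moments below are $O_p(1)$, so we may use $\theta$.

Put $y_{it}=U_{it}-\mu(\alpha_i)-\mu'(\alpha_i)\zeta_{it}$. Given the coordinate and errors, the vectors $y_{it}-A(\alpha_i)e_{it}$ are centered and independent over $t$. Therefore

$$\mathbb E[T\bar y_i\bar y_i^\top-y_{it}y_{it}^\top\mid\alpha_i]=A(\alpha_i)\Omega_TA(\alpha_i)^\top.\tag{B.3}$$

Applying (2.2) conditionally on the covariates shows that $\sqrt T\bar y_i$ has bounded fourth moment.

Let $\xi_i=\sqrt T\bar e_i$. It is centered and independent of $\alpha_i$, so

$$\mathbb E\big\|\mathbb E[\xi_i\mid\bar Z_i]\big\|\le\mathbb E\Big[\|\xi_i\|\int|f(z-\bar\zeta_i)-f(z)|\,dz\Big]\to0$$

by continuity of translation in $L^1$. Bounded fourth moments extend this convergence to $L^2$. Since $\mathbb E[\sqrt T\bar y_i\mid\alpha_i,e_i]=A(\bar Z_i)\xi_i+O(|\bar\zeta_i|\,\|\xi_i\|)$, we obtain $\mathbb E[\sqrt T\bar y_i\mid\bar Z_i]\to0$ in $L^2$.

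Let $\mathsf P$ be the $N\times N$ projection onto bin means. By (2.2), all $\bar Z_i$ lie in $[-1,2]$ with probability tending to one, and then $\mathsf P$ has rank $O(T^{3/4})$. Given all the $\bar Z_i$, the expected squared norm of $\mathsf P$ applied to $(\sqrt T\bar y_i)_{i\le N}$ is at most

$$\sum_i\big\|\mathbb E[\sqrt T\bar y_i\mid\bar Z_i]\big\|^2+\sum_i\mathsf P_{ii}\,\mathbb E[T\|\bar y_i\|^2\mid\bar Z_i].$$

The first sum is $o_p(N)$. By Cauchy–Schwarz, the second is $O_p(T^{3/8}N^{1/2})=o_p(N)$.

Now $\bar U_i=\mu(\bar Z_i)+\bar y_i+O(\bar\zeta_i^2)$, and $\mu$ varies by $O(T^{-3/4})$ within a bin. Hence $N^{-1}\sum_iT\|\hat\rho_i-\bar y_i\|^2=o_p(1)$. Replacing $C_i^U$ by the sample covariance of $y_{it}$ changes $\hat\Psi$ by at most $C\eta+o_p(1)$. Replacing $\Lambda(\bar Z_i)$ by $\Lambda(\alpha_i)$ costs $o_p(1)$. The remaining summands are independent with bounded variance. Equation (B.3) and $\sup_{a\in[0,1]}\|A(a)-A_0(a)\|\le C\eta$ complete the proof. $\square$

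With the weights of Appendix B.1, define

$$\check\theta=\hat\theta+\frac{\langle J-J_1,\hat\Omega(\pi)\rangle+\hat\Psi}{T\hat V}.$$

Propositions 3.1 and 3.2 and Lemma B.1 give, up to a remainder bounded by $C\eta+o_p(1)$,

$$\sqrt{NT}(\check\theta-\theta)=\frac{1}{V\sqrt{NT}}\sum_{i,t}v_{it}\varepsilon_{it}-\frac{\sqrt\kappa}{V}\langle J-J_1,H_T(\pi)\rangle.$$

By (B.1) and (B.2), the deterministic term has absolute value at most $\sqrt\kappa\,g\,r\,n\nu_n/V+o(1)$. The loss is bounded and continuous. Letting $\eta\downarrow0$ and taking the infimum over $n$ proves the upper bound in (4.2). Theorem 3.3 gives the upper bound in part (i). $\square$

## C The Lower Bounds

### C.1 A spectrum with constant observed covariances

**Lemma C.1** (Spectral perturbation). *Fix $0<c<c_*$. For all large $T$, there is a real cosine polynomial $\varphi$ of degree $O(T)$ whose Fourier coefficients equal $c/T$ for $|j|<T$. It satisfies $|\varphi|\le F_k\le1$ for some $k\asymp T$.*

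*Proof.* Fix $\epsilon>0$, and set $k=\lceil\epsilon T\rceil$ and $n=T+k$. On real trigonometric polynomials of degree less than $n$, the functional $\Pi\mapsto\nu_n\Pi(0)$ has norm one for the $L^1$ norm. The Hahn–Banach theorem gives a function bounded by one whose Fourier coefficients equal $\nu_n$ for $|j|<n$. Take its even part.

Let $l=\lceil2n/\epsilon\rceil$. Convolve with the de la Vallée Poussin kernel $\{(n+l)^2F_{n+l}-n^2F_n\}/l$. This kernel has degree $O(T)$, Fourier coefficients one for $|j|\le n$, and $L^1$ norm at most $1+\epsilon$. Divide the result by $1+\epsilon$ and multiply it by $F_k$.

The coefficients of $F_k$ sum to one and vanish for $|j|\ge k$. The product therefore has coefficients $\nu_n/(1+\epsilon)$ for $|j|<T$. Since $n\nu_n\ge c_*$, this exceeds $c/T$ for small $\epsilon$ and large $T$. Scaling down proves the lemma. $\square$

### C.2 Absorbing a unit shock

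Let $u=(\beta^\top,1)^\top$ with $\beta\in\mathbb R^2$, and let $A=[I_2,-\beta]$. Fix a positive definite $2\times2$ matrix $\Xi$. Let $\mathbb Q_T$ be the law of a vector $O\in\mathbb R^3$ for which $O_3\sim f$ and $\sqrt TAO\sim\mathcal N(0,\Xi)$ are independent.

**Lemma C.2** (Undetectable covariance). *Let $\xi$ be a fixed nondegenerate centered Gaussian vector with $\operatorname{Var}(A\xi)=\Xi$, independent of $\alpha\sim f$. For every $\epsilon>0$, there is $\rho\in C_c^\infty(\mathbb R;\mathbb R^2)$ with the following property. For large $T$, the law of $N$ independent copies of*

$$O=u\alpha+T^{-1}(\rho(\alpha)^\top,0)^\top+T^{-1/2}\xi$$

*is within total variation $\epsilon$ of $\mathbb Q_T^{\otimes N}$.*

*Proof.* Put $s=T^{-1/2}$ and $y=\sqrt TAO=A\xi+s\rho(\alpha)$. Write $\xi_3=\gamma^\top A\xi+\gamma_0\nu$, where $\nu$ is standard normal and independent of $A\xi$. Then

$$O_3=\{\alpha-s^2\gamma^\top\rho(\alpha)\}+s(\gamma^\top y+\gamma_0\nu).$$

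Let $\phi_\Xi$ and $\phi$ be the normal densities. The root density of $(\alpha,y,\nu)$ is

$$\Upsilon_s(a,y,\nu)=\{f(a)\,\phi_\Xi(y-s\rho(a))\,\phi(\nu)\}^{1/2}.$$

Its $a$-derivative is bounded in $L^2$. The map $a\mapsto a-s^2\gamma^\top\rho(a)$ is a diffeomorphism within $O(s^2)$ of the identity in $C^1$. Dropping the $s^2$ term therefore costs $O(s^2)$ in Hellinger distance.

After this change, $(O_3,y,\nu)$ has root density $\mathcal T_s\Upsilon_s$, where $\mathcal T_s$ translates the first argument by $s(\gamma^\top y+\gamma_0\nu)$. These operators are unitary and strongly continuous. Let $s_f=-f'/f$. Finite Fisher information and dominated convergence give, in $L^2$,

$$\frac{\mathcal T_s\Upsilon_s-\Upsilon_0}{s}=\mathcal T_s\frac{\Upsilon_s-\Upsilon_0}{s}+\frac{\mathcal T_s\Upsilon_0-\Upsilon_0}{s}\longrightarrow\tfrac12\{y^\top\Xi^{-1}\rho+(\gamma^\top y+\gamma_0\nu)s_f\}\Upsilon_0.$$

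Compare this with $\Upsilon_s^*=\{f(a)\phi_\Xi(y)\phi(\nu-s\gamma_0s_f(a))\}^{1/2}$. Its $(a,y)$ marginal corresponds to $\mathbb Q_T$, and its $L^2$ derivative at zero is $\frac12\gamma_0\nu s_f\Upsilon_0$. Marginalization reduces Hellinger distance. The distance from the law of $O$ to $\mathbb Q_T$ is therefore at most

$$\tfrac s2\big\|y^\top(\Xi^{-1}\rho+\gamma s_f)\Upsilon_0\big\|_{L^2}+o(s).$$

Choose $\rho$ close to $-\Xi\gamma s_f$ in $L^2(f)$. Total variation for $N$ copies is at most $\sqrt N$ times this distance, and $s\sqrt N\to\sqrt\kappa$. $\square$

### C.3 Proof of the lower bounds in Theorem 4.1

*The submodel.* Suppose first that $g>0$. Fix $0<r'<r$, and choose $\Delta=uy^\top+yu^\top$ with $\|\Delta\|=r'$ and $\Delta_{12}=r'g$.

For part (iii), take $c$ and $\varphi$ from Lemma C.1. For part (ii), take $c=1/2$, and let $\varphi$ have coefficients $c/T$ for $|j|\le\min\{L,T-1\}$ and zero otherwise. In both cases, $|\varphi|\le1$, $\int\varphi^2\to0$, and $\varphi$ has degree at most $L$ for large $T$.

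Let $\Sigma_0=\operatorname{diag}(V_0,\sigma_0^2V_0,V_0)$. For $\vartheta$ in a finite set and $\delta=\pm\delta_0$ with $0<\delta_0\le1$, let $\tilde e$ be Gaussian with spectral density

$$\Sigma_\vartheta+\delta\varphi(\omega)\Delta,\qquad\Sigma_\vartheta=\Sigma_0+\frac{2\vartheta\sigma_0V_0}{\sqrt{NT}}\,J.$$

This is positive definite for large $T$ because $r<\lambda_{\min}(\Sigma_0)$. For a smooth $\rho$ depending on $\delta$, generate

$$D=m_0+\rho_1(\alpha)/T+\tilde e_1,\qquad Y-\theta_0D=h_0+\rho_2(\alpha)/T+\tilde e_2,\qquad Z=\alpha+\tilde e_3.$$

This is the model of Section 2 with

$$\theta=\theta_0+\frac{\mathbb E[\tilde e_1\tilde e_2]}{\mathbb E\tilde e_1^2},\quad\varepsilon=\tilde e_2-(\theta-\theta_0)\tilde e_1,\quad m=m_0+\frac{\rho_1}{T},\quad h=h_0+\frac{\rho_2}{T}-(\theta-\theta_0)m.$$

Its slope satisfies

$$\sqrt{NT}(\theta-\theta_0)\to\sigma_0\vartheta+b_0\delta,\qquad b_0=\sqrt\kappa\,c\,r'g/V_0.\tag{C.1}$$

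The errors are Gaussian and $L$-dependent, and $\sup_\omega\|S-\Gamma(0)\|\le r'+o(1)$. Moreover, $\sum_{j\ne0}\|\Gamma(j)\|^2=O(\int\varphi^2)\to0$, so the Gaussian product formula gives $\sigma_T^2\to\sigma_0^2$. These laws belong to $\mathcal P_T(\eta)$ for large $T$.

*Removing the unit shock.* Let $E$ be the $T\times T$ matrix with entries $\mathbf 1\{|t-s|>L\}$. Then $\operatorname{tr}E=0$ and $\|E\|_F^2=\mathbf 1^\top E\mathbf 1\le(T-L)_+^2$. Matching covariances on the observed dates, we can write $\tilde e_{it}=e^\circ_{it}+\xi_i/\sqrt T$ with independent Gaussian components satisfying

$$\operatorname{Var}(\xi_i)=rI_3+\delta c\Delta,\qquad\operatorname{Var}(e_i^\circ)=I_T\otimes\Sigma_\vartheta-\frac rT\mathbf 1\mathbf 1^\top\otimes I_3-\frac{\delta c}{T}E\otimes\Delta.$$

Both matrices have eigenvalues bounded away from zero for large $T$.

Because the center is additively affine, the data are a fixed function of the covariates, the $e_i^\circ$, and the vectors $O_i$ of Lemma C.2. Since $A\Delta A^\top=0$, the matrix $\Xi=rAA^\top$ does not depend on $\delta$. Apply the lemma for each sign of $\delta$. At a cost of at most $\ell\epsilon$ in risk, the $O_i$ can be replaced by draws from $\mathbb Q_T$, which carry no information about $(\vartheta,\delta)$. As $\epsilon$ is arbitrary, it suffices to bound the risk based on $(e_i^\circ)_{i\le N}$.

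*The limit experiment.* Standardize this Gaussian sample by its covariance at $(\vartheta,\delta)=(0,0)$, and call the result $z$. Its covariance under $(\vartheta,\delta)$ is $I+B$, where $B=\vartheta B_1+\delta B_2$ and $\|B_1\|+\|B_2\|\to0$.

The inverse reference covariance of one unit is $I_T\otimes\Sigma_0^{-1}$ plus $T^{-1}\mathbf 1\mathbf 1^\top$ tensored with a fixed matrix. The properties of $E$ therefore give

$$\tfrac12\operatorname{tr}B_1^2\to1,\qquad\operatorname{tr}(B_1B_2)=O\big((T-L)_+^2/T^2\big)\to0,\qquad\tfrac12\operatorname{tr}B_2^2\le C_1x^2+o(1).$$

Here $C_1$ depends only on $(\kappa,r,V_0,\sigma_0)$, and $x=0$ in part (iii). Expanding in the eigenvalues of $B$, the log likelihood ratio is

$$\tfrac12(z^\top Bz-\operatorname{tr}B)-\tfrac14\operatorname{tr}B^2+o_p(1).$$

Pass to a subsequence on which $\frac12\operatorname{tr}B_2^2\to\mathcal I\le C_1x^2$. By Lyapunov's theorem, the likelihood ratios converge jointly to those for observing $\vartheta+\mathsf N_1$ and $\sqrt{\mathcal I}\,\delta+\mathsf N_2$, with independent standard normal $\mathsf N_1,\mathsf N_2$.

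Give $\vartheta$ a finitely supported prior and $\delta$ an independent symmetric prior. The Bayes risk is the reference expectation of a nonnegative continuous function of the likelihood ratios and target values. Its lower limit is thus at least the Bayes risk in the limit experiment. For large $\ell$, truncation is inactive on the convex hull of the targets in (C.1). The limiting Bayes risk is then

$$\sigma_0^2\,\mathbb E\operatorname{Var}(\vartheta\mid\vartheta+\mathsf N_1)+b_0^2\,\mathbb E\operatorname{Var}(\delta\mid\sqrt{\mathcal I}\,\delta+\mathsf N_2).$$

Discretizing a diffuse normal prior makes the first expectation arbitrarily close to one.

In part (iii), $\mathcal I=0$. Take $\delta_0=1$, and let $c\uparrow c_*$ and $r'\uparrow r$. This gives $\mathcal R\ge\sigma_0^2+\kappa(c_*rg/V_0)^2$.

In part (ii), take $\delta_0^2=1/(1+C_1x^2)$. Then $\mathcal I\delta_0^2\le1$, so the second expectation is at least a positive universal constant times $\delta_0^2$. This gives the stated bound.

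Finally, for any center and any range, take $\Delta=0$ and $\rho=0$. The data are then a randomization of the $e_i^\circ$ without use of Lemma C.2. The same argument gives $\mathcal R\ge\sigma_0^2$. $\square$

### C.4 Proof of Corollary 4.2

Use the submodel for part (ii), with $\vartheta=0$ and $\delta=\pm1$. Here $\mathcal I=0$, so the likelihood ratio for the $e_i^\circ$ tends to one. Let $\epsilon$ in Lemma C.2 decrease slowly with $T$. The total variation distance then tends to zero, and (C.1) gives the slopes. Centered Gaussian limits would make $\mathbb P(\check\theta>\theta_0)$ converge to a value above $1/2$ along one sequence and below $1/2$ along the other. This is impossible.

For bounded errors, take $\varphi$ from Lemma C.1 and $r'=r/4$. Let $\tilde e$ be the sum of two independent processes. The first is serially independent, with independent symmetric two-point components and covariance $\Sigma_0$. The second is Gaussian with spectral density $\frac r2F_kI_3\pm\varphi\Delta$.

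On the observed dates, the second process is distributed as a process with spectral density $\frac r2(F_k-\varphi)I_3$ plus an independent $\xi_i/\sqrt T$, where $\operatorname{Var}(\xi_i)=c(\frac r2I_3\pm\Delta)$. Only $\xi_i$ depends on the sign, so Lemma C.2 again makes the two laws indistinguishable. Equation (C.1) holds, and $\sup_\omega\|S-\Gamma(0)\|\le3r/4+o(1)$. Expanding the sum of the independent processes gives the moment bounds and $\sigma_T^2\to\sigma_0^2$.

The Gaussian process has variance $O(T^{-1})$ and range $O(T)$. Clip its components to $[-1,1]$. This changes the sample with exponentially small probability and changes all moments through order eight by exponentially small amounts. Every preceding property is preserved. $\square$

## D Proof of Theorem 5.1

Put $w=T^{-2/5}$, $s=w\sqrt T=T^{1/10}$, and $z_i=(\bar Z_i-a_T)/w$. For a test function $\psi$ and unit statistics $G_i$, write

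$$\mathbb A[\psi;G]=\frac{1}{Nw}\sum_i\psi(z_i)G_i.$$

Choose four smooth compactly supported functions. Let $\psi_1,\psi_2$ be probability densities supported in $[1,2]$ and $[3,4]$. Let $\psi_3=-1$ on $[-1,1]$, with $\int_0^\infty\psi_3=\int_0^\infty z\psi_3=0$. Let $\psi_4(z)=2z\psi_3(z)$. For $|x|\le1$, the four integrals $\int_x^\infty\psi_k$ equal $1$, $1$, $x$, and $x^2$.

In this appendix, $U_{it}=(D_{it},Y_{it}-\hat\theta D_{it})^\top$. Draw the line through the $\psi_1$-weighted and $\psi_2$-weighted means of $(\bar Z_i,\bar U_i)$. Let $\hat\beta\in\mathbb R^2$ be its slope, and let $\hat y_i$ be $\sqrt T$ times the residual of $\bar U_i$ from the line. With $C_i$ as in Section 3.2, define

$$\check\Omega=\mathbb A[\psi_1;\hat y_1\hat y_2-C_{12}]+s\,\mathbb A[\psi_3;\hat\beta_1\hat y_2+\hat\beta_2\hat y_1]+s^2\hat\beta_1\hat\beta_2\,\mathbb A[\psi_4;1].\tag{D.1}$$

Subscripts on $\hat y$, $\hat\beta$, and $C$ in (D.1) denote components. Set $\check\Omega=0$ if the line is undefined. As in Appendix A.2, substituting $\hat\theta$ applies a matrix $I+o_p(1)$ to vector and matrix averages that are $O_p(1)$. We may therefore use $\theta$.

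*Weighted averages.* Let $\xi_i=\sqrt T\bar e_i$, so that $z_i=(\alpha_i-a_T)/w+\xi_{i3}/s$. For a polynomial $G$ of degree at most two with bounded coefficients,

$$\mathbb A[\psi;G(\xi)]=\frac{1}{1-2a_T}\,\mathbb E\Big[G(\xi)\int_{\xi_3/s}^\infty\psi\Big]+O_p(T^{-3/10}).\tag{D.2}$$

To see this, use the common law of the $\xi_i$ and hold $\xi$ fixed inside the expectation. The discrepancy bound replaces the sum over $\alpha_i$ by an integral, with error $O(|G(\xi)|/(Nw))$. The upper endpoint of that integral matters only if $|\xi_3|>\sqrt T/2$, which contributes $O(T^{-1})$ by (2.2). For each fixed $\xi$, only $O(Nw)$ terms are nonzero. Independence and (2.2) therefore bound the variance by $C/(Nw)=O(T^{-3/5})$.

*The fitted line.* Let $\mu(a)$ be the covariate average of $(m,h)^\top$. Put $\beta=\mu'(a_T)$ and $A=[I_2,-\beta]$. With $x_{it}=(m,h)^\top(X_{it},\alpha_i)-\mu(\alpha_i)$,

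$$y_i:=\sqrt T\{\bar U_i-\mu(a_T)-\beta(\bar Z_i-a_T)\}=A\xi_i+\sqrt T\bar x_i+O\{\sqrt T(\alpha_i-a_T)^2\}.$$

Where $\psi(z_i)\ne0$, we have $|\alpha_i-a_T|\le Cw+|\bar\zeta_i|$. The remainder thus has $|\psi|$-weighted mean square $O_p(Tw^4+T^{-1})=O_p(T^{-3/5})$. Given the errors, the $\sqrt T\bar x_i$ are independent and centered, with bounded fourth moments.

For $k=1,2$, equation (D.2) and $\mathbb E[\|\xi\|\mathbf 1\{|\xi_3|>s\}]=O(s^{-3})$ give $\mathbb A[\psi_k;1]=1+o_p(1)$ and $\mathbb A[\psi_k;y]=O_p(T^{-3/10})$. The two weighted means of $z_i$ are at least one apart. Hence $\hat y_i=y_i-k_0-k_1z_i$ for vectors $k_0,k_1=O_p(T^{-3/10})$, and $\hat\beta=\beta+k_1/s$.

*The three terms.* The covariate part contributes $\mathbb E[x_{it,1}x_{it,2}]$ to $y_{i1}y_{i2}$, up to terms that are centered given the errors and whose weighted average is $o_p(1)$. By (2.1) and $\Gamma(0)_{12}=0$, the difference $C_{i,12}-\mathbb E[x_{it,1}x_{it,2}]$ has second moment $O(T^{-1})$. Its weighted average is $O_p((Nw)^{-1/2})$ by Cauchy–Schwarz.

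Since $s^2T^{-3/10}\to0$, equations (D.2) and (2.2) now give

$$\begin{aligned}\mathbb A[\psi_1;\hat y_1\hat y_2-C_{12}]&=\mathbb E[(A\xi)_1(A\xi)_2]+o_p(1),\\ s\,\mathbb A[\psi_3;\hat y]&=\mathbb E[\xi_3A\xi]+o_p(1),\\ s^2\,\mathbb A[\psi_4;1]&=\mathbb E\xi_3^2+o_p(1).\end{aligned}$$

Because $\xi_k=(A\xi)_k+\beta_k\xi_3$ for $k=1,2$, it follows that $\check\Omega=\mathbb E[\xi_1\xi_2]+o_p(1)=\Omega_{T,12}+o_p(1)$. Proposition 3.1 completes the proof. $\square$
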